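# A Short Proof of the Hard Error Bound for Selection Queries on Objects with Probabilistic Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When objects satisfy a query only with some probability, a candidate answer can be scored quickly by evaluating its $F_\alpha$-measure at the expected counts. Nuray-Turan, Kalashnikov, Mehrotra, and Yu proved that, for independent objects and fixed $0<\alpha<1$, the error of this score vanishes as the expected size $\mu$ of the true answer grows, and they gave an explicit bound. We prove their theorem by multiplying the definition of $F_\alpha$ by one linear factor and taking expectations. The proof uses no concentration inequality, Cauchy–Schwarz inequality, Jensen inequality, or conditioning. It holds for every $\alpha>0$ and every nonempty answer, needs only pairwise independence, and yields a smaller bound. Under these assumptions the error is always less than $1/\mu$.

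Categories and Subject Descriptors: H.2.4 [Database Management]: Systems—*Query processing*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: F-measure, Error Bound, Probabilistic Data, Ratio of Expectations

## 1. INTRODUCTION

Automated extraction and tagging tools attach probabilities to the values they output, while their users usually want a plain set as the answer to a query. Nuray-Turan et al. [2012] choose this set by maximizing its expected $F_\alpha$-measure. They consider two tasks:

(1) *Attribute Value Selection.* Report a set of candidate values for one uncertain attribute.

(2) *Object Selection.* Report a set of objects that are likely to satisfy a query.

In the first task the expected quality has a closed form. In the second it is the expectation of a ratio of two dependent counts, which their Basic-MoE algorithm replaces by the ratio of the expectations. This raises the question: *How large an error can this replacement cause?*

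Their answer is the hard error bound [Nuray-Turan et al. 2012, Theorem 2], which is the main subject of this paper. The original proof splits the error into two parts and splits each part again according to whether the true answer is unusually small. It handles one case by the Cauchy–Schwarz inequality and the other by a Chernoff bound. Later proofs of related bounds rest on conditioning and on inequalities for reciprocal moments (Section 5).

We show that these tools can be dropped. The **main contributions** are:

- A proof of the hard error bound, including its explicit form, from a single identity. It covers all $\alpha>0$ and all nonempty answers for pairwise independent objects (Section 4.1).
- Under the same assumptions, the parameter-free bound $1/\mu$. For independent objects, it follows that Basic-MoE loses less than $2/\mu$ in expected quality against the best answer (Section 4.2).
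- Examples showing that the rate and the constant in our main bound are tight, and an extension to objects that are each correlated with boundedly many others (Sections 4.3 and 4.4).

Section 2 fixes the notation. Section 3 gives a brief proof of the optimality theorem for attribute values, using a standard argument for which we claim no novelty. Section 4 treats object selection and does not depend on Section 3. Section 5 compares our proof with earlier ones, and Section 6 concludes.

## 2. PRELIMINARIES

We first define the quality metric and its estimate in Section 2.1, and then state the result to be proved in Section 2.2.

### 2.1 Notation and Quality Metric

Fix $\alpha>0$. For a nonempty answer $A$ and ground truth $G$,

$$F_\alpha(A,G)=\frac{(1+\alpha)\,|A\cap G|}{\alpha|G|+|A|}.$$

In object selection there are candidates $O_1,\dots,O_n$, and $G$ is a random subset of them. Let $V_i$ be the indicator of $O_i\in G$, with $p_i=\mathbb E V_i$ and $p_1\ge\dots\ge p_n>0$. Let $A$ be any fixed set of $k\ge1$ candidates. Table I lists the remaining notation.

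| Notation | Meaning |
|---|---|
| $X=\sum_{O_i\in A}V_i$ | number of correct objects in $A$ |
| $S=\sum_{i=1}^n V_i$ | size of $G$ |
| $\mu_X,\ \mu$ | means of $X$ and $S$ |
| $\sigma^2$ | variance of $S$ |
| $d=\alpha\mu+k$ | expected denominator of $F_\alpha$ |

*Table I. Notation.*

The quality of $A$ and its first-order estimate are

$$F=\frac{(1+\alpha)X}{\alpha S+k},\qquad \hat F=\frac{(1+\alpha)\mu_X}{d}. \tag{1}$$

Since $0\le X\le S$ and $X\le k$, both $F$ and $\hat F$ lie in $[0,1]$.

### 2.2 Problem Definition

Nuray-Turan et al. take the $V_i$ to be independent and $A$ to be a prefix $A_k=\{O_1,\dots,O_k\}$ with $k\ge 1$. Their Theorem 2 states that, for fixed $0<\alpha<1$, we have $\mathbb EF-\hat F\to0$ as $\mu\to\infty$. The remark after its proof gives the explicit form

$$|\mathbb EF-\hat F|\le\frac{\alpha(1+\alpha)}{d}\left[\frac{\mu}{\alpha\mu/2+k}+\max\Big(\frac1\alpha,\frac\mu k\Big)\mu e^{-\mu/8}\right]. \tag{2}$$

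Our goal is to prove both the limit and Ineq. (2).

## 3. ATTRIBUTE VALUE SELECTION

In this section only, $p_1\ge\dots\ge p_n>0$ are the probabilities of the mutually exclusive values of one attribute. An answer gives value $i$ a weight $w_i\in[0,1]$. Its quality is $(1+\alpha)w_g/(\alpha+\sum_i w_i)$, where $g$ is the index of the true value. Its expected quality is therefore

$$\frac{(1+\alpha)\sum_i p_iw_i}{\alpha+\sum_i w_i}. \tag{3}$$

The following is Theorem 1 of Nuray-Turan et al. [2012]. We prove it by the linearization familiar from fractional programming [Dinkelbach 1967].

**Theorem 1.** Let $k\in\{1,\dots,n\}$ maximize $(p_1+\dots+p_k)/(\alpha+k)$. Then (3) is maximized over $[0,1]^n$ by setting $w_i=1$ for $i\le k$ and $w_i=0$ for $i>k$.

**Proof.** Let $\lambda=(p_1+\dots+p_k)/(\alpha+k)$, and let $m$ be the number of indices with $p_i>\lambda$. For any weights,

$$\sum_{i=1}^n(p_i-\lambda)w_i\ \le\ \sum_{i=1}^m(p_i-\lambda)\ \le\ \alpha\lambda .$$

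The last step is the maximality of $\lambda$ if $m\ge1$, and is trivial if $m=0$. Rearranging shows that (3) is at most $(1+\alpha)\lambda$, which the stated weights attain. $\square$

## 4. OBJECT SELECTION QUERY

We prove the error bound in Section 4.1. The later subsections draw further consequences and are not needed for the proof.

### 4.1 Hard Error Bound

The obstacle to computing $\mathbb EF$ is the random denominator of $F$. We multiply that denominator by its conjugate, so that the random part that remains is a square.

**Theorem 2.** Let $\alpha>0$, let $V_1,\dots,V_n$ be pairwise independent, and let $A$ be any answer of size $k\ge1$. Then

$$|\mathbb EF-\hat F|\ \le\ \frac{\alpha(1+\alpha)\,\sigma^2}{(\alpha\mu+k)^2}. \tag{4}$$

In particular, Ineq. (2) holds, and for fixed $\alpha$ the error tends to $0$ as $\mu\to\infty$, uniformly in $A$.

**Proof.** Put $\Delta=S-\mu$. Eq. (1) says that $F\cdot(d+\alpha\Delta)=(1+\alpha)X$. Multiplying by $d-\alpha\Delta$ gives

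$$d^2F-\alpha^2F\Delta^2=(1+\alpha)dX-\alpha(1+\alpha)X\Delta .$$

Take expectations. As $(1+\alpha)d\mu_X=d^2\hat F$ and $\mathbb E(X\Delta)=\operatorname{Cov}(X,S)$, we get

$$d^2(\mathbb EF-\hat F)=\alpha^2\,\mathbb E(F\Delta^2)-\alpha(1+\alpha)\operatorname{Cov}(X,S). \tag{5}$$

Since $0\le F\le1$, we have $0\le\mathbb E(F\Delta^2)\le\sigma^2$. By pairwise independence,

$$0\ \le\ \operatorname{Cov}(X,S)=\sum_{O_i\in A}p_i(1-p_i)\ \le\ \sum_{i=1}^n p_i(1-p_i)=\sigma^2 .$$

The right side of (5) is thus the difference of two numbers in $[0,\alpha(1+\alpha)\sigma^2]$, which proves (4).

Finally, $\sigma^2\le\mu$. Hence the right side of (4) is at most the first of the two terms in (2). It is also at most $(1+\alpha)/(\alpha\mu)$, which tends to $0$. $\square$

**Example 4.1.1.** Take the two-object instance from Lemma 4 of Nuray-Turan et al. [2012], with $\alpha=1$, $p_1=0.5$, $p_2=0.26$, and $A=\{O_1\}$. Then $d=1.76$, $\mathbb EF\approx0.4567$, and $\hat F\approx0.5682$. Also $\mathbb E(F\Delta^2)\approx0.1546$ and $\operatorname{Cov}(X,S)=0.25$, so both sides of (5) are about $-0.345$. The true error is about $0.11$. Ineq. (4) bounds it by $0.29$, whereas the right side of (2) is about $1.41$. $\square$

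### 4.2 Quality of the Basic-MoE Answer

Bounding the two terms of (5) differently removes the dependence on $\alpha$ and $k$.

**Corollary 1.** Under the assumptions of Theorem 2, $|\mathbb EF-\hat F|\le\alpha/d<1/\mu$.

**Proof.** Both terms on the right of (5) are nonnegative. The first is at most $\alpha^2\mu\le\alpha d$. The second is at most $\alpha(1+\alpha)\mu_X=\alpha d\hat F\le\alpha d$. Divide by $d^2$. $\square$

The first-order Basic-MoE algorithm gives each prefix $A_1,\dots,A_n$ the score $\hat F$. It gives the empty answer its exact expected quality, which is $\mathbb P(G=\emptyset)=\prod_i(1-p_i)$ for independent objects. It then returns an answer of highest score.

**Corollary 2.** If the $V_i$ are independent, then the expected quality of the Basic-MoE answer falls short of the best over all $2^n$ answers by less than $2/\mu$.

**Proof.** Score every nonempty answer by $\hat F$. Among answers of size $k$, the prefix $A_k$ has the largest $\mu_X$ and hence the largest score. So the algorithm's answer has the highest score of all answers. By Corollary 1, every score differs from the corresponding expected quality by less than $1/\mu$. Apply this to the algorithm's answer and to an optimal one. $\square$

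### 4.3 Tightness

The next two examples show that, for each fixed $\alpha>0$, neither the rate $1/\mu$ nor the factor $\alpha(1+\alpha)$ in (4) can be improved in general.

**Example 4.3.1.** Let $k=n$, so that $X=S$ and $\operatorname{Cov}(X,S)=\sigma^2$. Eq. (5) and $F\le1$ give $d^2(\hat F-\mathbb EF)\ge\alpha\sigma^2$. For independent objects with all $p_i=1/2$, we have $\sigma^2=\mu/2$ and $d=(\alpha+2)\mu$. Hence

$$\hat F-\mathbb EF\ \ge\ \frac{\alpha}{2(\alpha+2)^2\,\mu}.\qquad\square$$

**Example 4.3.2.** Let $n=k=1$ and $p_1=p<1$. Then $\mathbb EF=p$, and the error is $\alpha p(1-p)/(1+\alpha p)$. Its ratio to the right side of (4) is $(1+\alpha p)/(1+\alpha)$, which tends to $1$ as $p\to1$. $\square$

### 4.4 Dependent Objects

Eq. (5) was derived without any independence assumption, so it also applies to correlated objects.

**Corollary 3.** Let $\alpha>0$ and $k\ge1$. Suppose that for each $i$ there are at most $r$ indices $j$, including $j=i$, with $\operatorname{Cov}(V_i,V_j)\ne0$. Then $|\mathbb EF-\hat F|\le 2r\alpha/d\le 2r/\mu$.

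**Proof.** The covariance $\mathbb E(V_iV_j)-p_ip_j$ is a difference of two numbers in $[0,p_i]$, so its absolute value is at most $p_i$. Summing gives $\sigma^2\le r\mu$ and $|\operatorname{Cov}(X,S)|\le r\mu_X$. As in Corollary 1, each term on the right of (5) is then at most $r\alpha d$ in absolute value. $\square$

## 5. RELATED WORK

The estimate $\hat F$ goes back to Lewis [1995], who also bounded its error. We know his bound only through the accounts of Ye et al. [2012] and Waegeman et al. [2014], and we make no comparison with its proof. Ye et al. [2012] and Dembczyński et al. [2017] study when optimizing the expected metric and optimizing the metric of expected counts agree on large samples. For the Dice score, which is the case $\alpha=1$, Nordström et al. [2022] note that the two quantities coincide when $|G|$ is constant and are close when its variance is small.

The closest work is the original proof of Nuray-Turan et al. [2012]. It also reduces the error to terms that are quadratic in the fluctuations. Those terms are divided by $\alpha S+k$, and the truncation and the Chernoff bound serve to control this denominator when $S$ is small. In Eq. (5) the denominator occurs only inside $F$, which is at most $1$ for every outcome, so small $S$ needs no separate treatment.

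A second line of work concerns the Dice score. Borges et al. [2024] bound the expected score in terms of $\hat F$ for independent labels, using Jensen's inequality and comparison lemmas for Bernoulli sums. Wang and Dai [2025] write the expected score as a sum of reciprocal moments, one for each selected object. They bound these moments on both sides by an inequality of Dai and Li [2023], which builds on Chao and Strawderman [1972] and Wooff [1985]. This gives error at most $2/d$ for the shifted estimate $2\mu_X/(d+1)$. Wang and Dai [2026] extend that method to dependent labels through Wooff's inequality.

Thus a rate of order $1/\mu$ was already known, and these routes to it need both a decomposition and auxiliary inequalities. Our proof needs neither. It also recovers the $2/d$ bound: for $\alpha=1$ the shifted estimate differs from $\hat F$ by at most $1/(d+1)$, and Corollary 1 adds at most $1/d$.

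The algebra behind Eq. (5) is classical. It amounts to the expansion $1/(1+t)=1-t+t^2/(1+t)$, of the kind long used for the bias of ratio estimators [David and Sukhatme 1974; Cochran 1977]. The boundedness of a ratio is used to similar effect for the bias of importance sampling [Agapiou et al. 2017].

In our notation, the identity of Hartley and Ross [1954] reads $d(\hat F-\mathbb EF)=\alpha\operatorname{Cov}(F,S)$. With Cauchy–Schwarz and $0\le F\le1$, it bounds the error by $\alpha\sigma/(2d)$. That suffices for the limit, but it gives only the rate $\mu^{-1/2}$ and so does not imply (2). Our contribution is the observation that the second-order identity, with $F$ kept intact in the remainder, proves the full bound by inspection.

## 6. CONCLUSIONS AND FUTURE WORK

We derived the hard error bound for object selection from one identity, the inequality $0\le F\le1$, and the variance of a Bernoulli sum. For pairwise independent objects, the argument covers every $\alpha>0$ and every nonempty answer, and it removes the exponential term from the original bound. We have not determined the best constant in the uniform bound $1/\mu$. It would also be useful to find equally short error bounds for the second- and third-order versions of Basic-MoE.

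## REFERENCES

AGAPIOU, S., PAPASPILIOPOULOS, O., SANZ-ALONSO, D., AND STUART, A. M. 2017. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science 32*.

BORGES, B. L. C., PACHECO, B. M., AND SILVA, D. 2024. Soft Dice Confidence: A near-optimal confidence estimator for selective prediction in semantic segmentation. arXiv:2402.10665.

CHAO, M. T. AND STRAWDERMAN, W. E. 1972. Negative moments of positive random variables. *JASA 67*.

COCHRAN, W. G. 1977. *Sampling Techniques*, 3rd ed. Wiley.

DAI, B. AND LI, C. 2023. RankSEG: A consistent ranking-based framework for segmentation. *JMLR 24*.

DAVID, I. P. AND SUKHATME, B. V. 1974. On the bias and mean square error of the ratio estimator. *JASA 69*, 464–466.

DEMBCZYŃSKI, K., KOTŁOWSKI, W., KOYEJO, O., AND NATARAJAN, N. 2017. Consistency analysis for binary classification revisited. In *ICML*. 961–969.

DINKELBACH, W. 1967. On nonlinear fractional programming. *Management Science 13*.

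HARTLEY, H. O. AND ROSS, A. 1954. Unbiased ratio estimators. *Nature 174*, 270–271.

LEWIS, D. D. 1995. Evaluating and optimizing autonomous text classification systems. In *SIGIR*.

NORDSTRÖM, M., HULT, H., SÖDERBERG, J., AND LÖFMAN, F. 2022. On image segmentation with noisy labels: Characterization and volume properties of the optimal solutions to accuracy and Dice. arXiv:2206.06484.

NURAY-TURAN, R., KALASHNIKOV, D. V., MEHROTRA, S., AND YU, Y. 2012. Attribute and object selection queries on objects with probabilistic attributes. *ACM TODS 37*, 1, Article 3.

WAEGEMAN, W., DEMBCZYŃSKI, K., JACHNIK, A., CHENG, W., AND HÜLLERMEIER, E. 2014. On the Bayes-optimality of F-measure maximizers. *JMLR 15*. arXiv:1310.4849.

WANG, Z. AND DAI, B. 2025. RankSEG-RMA: An efficient segmentation algorithm via reciprocal moment approximation. In *NeurIPS*. arXiv:2510.15362.

WANG, Z. AND DAI, B. 2026. On the relaxation of conditional independence assumption for image segmentation. arXiv:2609.38930.

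WOOFF, D. A. 1985. Bounds on reciprocal moments with applications and developments in Stein estimation and post-stratification. *JRSS B 47*.

YE, N., CHAI, K. M. A., LEE, W. S., AND CHIEU, H. L. 2012. Optimizing F-measures: A tale of two approaches. In *ICML*. arXiv:1206.4625.
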